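# Learning From Blindly Compressed Labels: An Area Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic learning from compressed observations, the learner holds the inputs of an i.i.d. training sample and receives a finite-rate description of the labels. We ask what rate is needed when the encoder cannot see the inputs, and so cannot tell how noisy the labels are. For binary classification with any class of VC dimension $d\ge4$, and with no restriction on the distribution, we characterize the achievable performance up to absolute constants and lower-order terms. Prescribe an excess risk for every noise level $\nu\in[0,1]$, and plot the classical sample complexity of this requirement against $\nu$. The number of samples needed is the height of this curve, and the number of bits needed is the area under it. As an example, with $n$ samples at rate $R$ the minimax excess risk is of order $\sqrt{d\nu/n}+\nu\sqrt{d/(nR)}$ when $\nu$ is known. Not knowing $\nu$ costs a factor of exact order $\sqrt{\ln(e/R)}$.

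## I. Introduction and problem statement

Consider a random pair $(X,Y)$ with an unknown distribution $P$ on $\mathcal X\times\{0,1\}$, and a class $\mathcal F$ of hypotheses $f:\mathcal X\to\{0,1\}$. Write
$$L(f,P)=P(f(X)\ne Y),\qquad L^*(\mathcal F,P)=\inf_{f\in\mathcal F}L(f,P).$$
We call $L^*(\mathcal F,P)$ the *noise level*. An agnostic learner uses $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ to find a classifier whose risk is not much larger than $L^*(\mathcal F,P)$.

Raginsky [1] studied this problem when the learner knows $X^n$ but receives only $nR$ bits about $Y^n$. For families of distributions satisfying an entropy condition, he bounded the limiting excess risk by twice the worst-case conditional distortion-rate function. His encoder observes $X^n$ as well as $Y^n$. For a VC class, such an encoder can do the learning itself and describe the result in $o(n)$ bits (see Remark 2).

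The situation is different when inputs and labels are recorded by different parties, so that the encoder sees $Y^n$ alone. The labels may then look like fair coin flips however well they can be predicted from the inputs. One message has to serve every noise level, and we ask how the noise levels compete for its bits.

Formally, a *blind scheme* with $n$ samples and $B=nR$ bits consists of an encoder $e_n$, defined on $\{0,1\}^n$ and taking at most $2^B$ values, and a learner that maps $X^n$ and $J=e_n(Y^n)$ to a classifier $\hat f_n$. The scheme is *proper* if $\hat f_n$ always belongs to $\mathcal F$, as in [1]. We treat both proper and improper schemes. The *profile* of a scheme is
$$\delta(\nu)=\sup\big\{\mathbb E L(\hat f_n,P)-L^*(\mathcal F,P):\ L^*(\mathcal F,P)\le\nu\big\},\qquad 0\le\nu\le1 .$$
A *target* is a nondecreasing function $\Delta:[0,1]\to(0,\infty]$. If $\mathcal F$ has VC dimension $d$, we associate with a target the curve
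$$m_\Delta(\nu)=\frac{d\nu}{\Delta(\nu)^2}+\frac{d}{\Delta(\nu)} .$$
Up to constants, this is the number of uncompressed samples needed for excess risk $\Delta(\nu)$ at noise level $\nu$ [2, Ch. 14], [3]. We show that, up to absolute constants and lower-order terms, a blind scheme with $\delta\le\Delta$ exists if and only if
$$n\gtrsim\sup_\nu m_\Delta(\nu)\qquad\text{and}\qquad B\gtrsim\int_0^1m_\Delta(\nu)\,d\nu .\tag{1}$$

Sec. II lists the assumptions and the standard facts we use. The precise form of (1) is proved in Sec. III and applied to minimax risk and adaptation in Sec. IV. Sec. V discusses what remains open. The proof for proper schemes is in the Appendix.

### A. Related work

Parametric estimation from separately compressed components goes back to Zhang and Berger [4] and Ahlswede and Burnashev [5]. El Gamal and Lai [6] showed that it can be efficient below the Slepian–Wolf rates. Achievability bounds in the spirit of [1] appear in [7] and, for regression with decoder side information, in [8].

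The closest result is due to Hadar, Liu, Polyanskiy and Shayevitz [9]. They estimate a single correlation $\rho$ from $B$ bits and unlimited samples, and find that the local minimax squared error is of order $(1-|\rho|)^2/B$. This is the one-parameter analogue of our term $\nu\sqrt{d/B}$. Their one-way scheme is tuned to $\rho$, and they obtain adaptivity through a second round. The same term is a lower bound for active learning with $B$ labels [10]. Costs that add up over scales are familiar from streaming lower bounds [11]. To our knowledge, neither half of (1) was previously known for the number of bits.

Our converse combines the area identity for erasure channels [12] with the comparison of binary symmetric and erasure channels [13]. Our code uses syndromes [14], the permutation argument of Shulman and Feder [15], and parities of about $1/\nu$ labels, as in the Hamming distance sketch of [16]. The learner isolates a small disagreement region and learns separately on it and on its complement. This idea is due to Hanneke, Larsen and Zhivotovskiy [17], who used it without compression. We use it to learn from labels that cannot be decoded.

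## II. Assumptions

The class $\mathcal F$ has VC dimension $d$, where $4\le d\le n$. To avoid measurability questions we take it to be countable, and we break all ties by a fixed enumeration. Nothing is assumed about $P$, and we often write $L(f)$ and $L^*$. Put
$$\lambda=\ln(en/d).$$
Entropies are in bits, and $h$ is the binary entropy function. The letters $c,C$ denote positive absolute constants whose values may change between occurrences. We need four standard facts.

**(F1)** By Sauer's lemma, $\mathcal F$ induces at most $e^{d\lambda}$ patterns on any $n$ points. Also, $n\le e^{d\lambda}$.

**(F2)** Suppose a countable family of sets induces at most $e^D$ patterns on any $2k$ points, where $D\ge\lambda$. Let $\hat P$ be the empirical measure of $k$ independent draws from $P$, and let $\alpha=24D/k$. Except with probability $e^{-2\lambda}$, every set $G$ in the family satisfies
$$|\hat P(G)-P(G)|\le\sqrt{\alpha P(G)}+\alpha$$
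[18, Thm. 5.1]. In particular, $P(G)\le2\hat P(G)+3\alpha$ and $\hat P(G)\le 2P(G)+3\alpha$.

**(F3)** Empirical risk minimization (ERM) over $\mathcal F$ on $k\ge0$ i.i.d. examples has expected excess risk at most $C\sqrt{d/(k+1)}$ [18, Sec. 3].

**(F4)** If $U\to Y\to V$ is a Markov chain and $Y\to V$ is a binary symmetric channel with crossover probability $(1-\gamma)/2$, then $I(U;V)\le\gamma^2I(U;Y)$ [13].

## III. The results

We start with the converse, which rests on a function attached to the encoder alone. Let $Y^n$ be uniform on $\{0,1\}^n$ and let $J=e_n(Y^n)$. Let $E^n$ be obtained from $Y^n$ by erasing each coordinate independently with probability $t$. Define
$$\psi(t)=H(J\mid E^n).$$

**Lemma 1.** *The function $\psi$ is concave on $[0,1]$, with $0\le\psi'\le n$ and $\int_0^1\psi'(t)\,dt\le B$.*

*Proof.* This is the area argument of [12]. Give coordinate $i$ its own erasure probability $t_i$, and let $E_{\sim i}$ denote the other coordinates. Then
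$$H(J\mid E^n)=t_iH(J\mid E_{\sim i})+(1-t_i)H(J\mid E_{\sim i},Y_i).$$
Consequently
$$\psi'(t)=\sum_{i=1}^n I(J;Y_i\mid E_{\sim i})=\sum_{i=1}^n\big[1-H(Y_i\mid J,E_{\sim i})\big].$$
Each summand lies in $[0,1]$ and is nonincreasing in $t$ by data processing. Finally, $\psi(1)-\psi(0)\le H(J)\le B$. ∎

The next lemma says that the slope of $\psi$ plays the role of a sample size.

**Lemma 2.** *If a blind scheme has $\delta(\nu)\le\epsilon$, where $0<\epsilon\le1/8$, then*
$$\psi'(\nu/2)\ge\frac{d(\nu+\epsilon)}{1080\,\epsilon^2}.$$

*Proof.* Put $s=\nu/2$, let $t$ be the positive root of $t(t-s)=16\epsilon^2$, and put $\gamma=4\epsilon/t$. Then
$$\tfrac49(\nu+\epsilon)\le\max\{s,4\epsilon\}\le t\le s+4\epsilon\le1,\qquad \gamma\le1,\qquad t(1-\gamma^2)=s .$$

Let $d'=\lfloor d/2\rfloor-1\ge d/5$. Choose a shattered set consisting of points $a_0,a_1$ and $x_{j,0},x_{j,1}$, $1\le j\le d'$. For $\theta\in\{0,1\}^{d'}$ choose $f_\theta\in\mathcal F$ with $f_\theta(a_y)=y$ and $f_\theta(x_{j,u})=u\oplus\theta_j$. Define $P_\theta$ as follows.

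- With probability $1-t$, $X$ is uniform on $\{a_0,a_1\}$ and $Y=f_\theta(X)$.
- With probability $t$, $X$ is uniform on the points $x_{j,u}$, and $Y=f_\theta(X)$ with probability $(1+\gamma)/2$.

The Bayes classifier is $f_\theta$, and its risk is $t(1-\gamma)/2\le s/2\le\nu$. The excess risk of any classifier is $t\gamma=4\epsilon$ times the fraction of the points $x_{j,u}$ at which it differs from $f_\theta$.

Draw $\theta$ uniformly. Estimate $\theta_j$ by $\hat f_n(x_{j,U})\oplus U$, where $U$ is an independent fair bit. The error probability, averaged over $j$, is at most $1/4$. Since $X^n$ is independent of $\theta$, Fano's inequality gives
$$H(J\mid X^n)-H(J\mid X^n,\theta)=I(\theta;J,X^n)\ge d'\big(1-h(1/4)\big)\ge d/30.\tag{2}$$

Let $E_i=y$ if $X_i=a_y$, and let $E_i$ be an erasure otherwise. Put $S_i=(E_i,f_\theta(X_i))$. The law of $(Y_i,S_i)$ does not depend on $\theta$. The bit $Y_i$ is fair, and it is erased independently with probability $t$. When it is erased, $S_i$ shows it through a binary symmetric channel with crossover probability $(1-\gamma)/2$. The vector $E^n$ is a function of $X^n$, and the law of $Y^n$ given $(X^n,\theta)$ depends only on $S^n$. Hence
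$$H(J\mid X^n)\le\psi(t),\qquad H(J\mid X^n,\theta)=H(J\mid S^n).\tag{3}$$

We claim that $H(J\mid S^n)\ge\psi(s)$. Let $E_i'$ be the output of an independent erasure channel with input $Y_i$ and erasure probability $s$. Put $Q_i=(E'_1,\dots,E'_{i-1},S_{i+1},\dots,S_n)$. Applying (F4) conditionally on $Q_i$,
$$I(J;S_i\mid Q_i)\le(1-t+t\gamma^2)\,I(J;Y_i\mid Q_i)=(1-s)\,I(J;Y_i\mid Q_i)=I(J;E_i'\mid Q_i).$$
So replacing $S_i$ by $E_i'$, for $i=1,\dots,n$ in turn, never increases the conditional entropy of $J$. This proves the claim.

Combining the claim with (2), (3) and concavity, we obtain
$$d/30\le\psi(t)-\psi(s)\le(t-s)\psi'(s)=16\epsilon^2\psi'(s)/t .$$
It remains to use $t\ge\frac49(\nu+\epsilon)$. ∎

**Theorem 1.** *If a blind scheme, proper or not, has $\delta\le\Delta$ for a target $\Delta$, then*
$$\sup_\nu m_\Delta(\nu)\le1080\,n,\qquad\int_0^1m_\Delta(\nu)\,d\nu\le2160\,B+72\,d .$$

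*Proof.* Where $\Delta(\nu)\le1/8$, Lemma 2 gives $m_\Delta(\nu)\le1080\,\psi'(\nu/2)$. Elsewhere $m_\Delta(\nu)\le72d\le72n$. Now apply Lemma 1. ∎

**Remark 1.** The proof allows the learner to know the noise level and the law of $X$. It also allows shared randomness, on which one conditions in the definition of $\psi$. Letting $\epsilon\to0$ in Lemma 2 shows that every profile is positive, and hence is itself a target.

For achievability we build the message in layers, one for each dyadic noise level $t$. Decoding $N$ labels at that level can require $Nh(t)\approx Nt\log(1/t)$ bits. The next lemma obtains the statistical benefit of $N$ labels from only $CNt$ bits. Let $\mathcal S$ denote the first $\lfloor n/2\rfloor$ examples, and call the rest the second half. Linear will mean linear over $\mathbb F_2$.

**Lemma 3.** *Let $K=2^{13}$, let $t\le2^{-9}$ be a power of two, and let $Kd\lambda^6/t\le N\le n$. There are a linear encoding of $Y^n$ into at most $CtN$ bits and a learner that either rejects, or accepts and outputs a classifier $\hat f$. Its decision to accept depends only on $\mathcal S$. For every $P$ there is an event $\Omega$, determined by $\mathcal S$ and of probability at least $1-4e^{-2\lambda}$, on which:*

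*(i) if $L^*\le t$, the learner accepts;*

*(ii) if the learner accepts, then $\mathbb E[L(\hat f)\mid\mathcal S]\le L^*+C\sqrt{dt/N}$.*

*Proof.* Put
$$k=\lfloor N/(4\lambda)\rfloor,\qquad r=\lceil3tN\rceil,\qquad \ell=2^{-9}/t,\qquad b=\lfloor N/(2\ell)\rfloor,\qquad\rho=t/\lambda^2 .$$
Note that $k\ge N/(8\lambda)$ and $b\ell\ge N/4$. The encoder sends an $r$-bit syndrome $\mathbf HY^{2k}$, and the parities of the labels in $b$ disjoint blocks of length $\ell$ in the second half. This takes $r+b\le CtN$ bits. The event $\Omega$ excludes the four exceptional events named below.

*Step 1: decoding a short prefix.* Let $q_w$ be the fraction of the vectors of weight $w$ that lie in the kernel of $\mathbf H$. For a uniformly random $r\times2k$ matrix, $\sum_{w\ge1}q_w$ has mean $2k\,2^{-r}$. Fix $\mathbf H$ with $q_w\le2k\,2^{-r}$ for all $w\ge1$.

Let $\mathcal C$ be the set of vectors within Hamming distance $4tk$ of some pattern of $\mathcal F$ on $X^{2k}$. Since $t\ge d/n$,
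$$\ln|\mathcal C|\le d\lambda+4tk\ln\frac{e}{2t}\le d\lambda+tN .$$
The learner accepts if some member of $\mathcal C$ has the received syndrome, and takes that member to be $Y^{2k}$.

Permuting the $2k$ examples at random preserves their law. It also permutes the coordinates of the differences $v\oplus Y^{2k}$, $v\in\mathcal C$, making each of them uniform among the vectors of its weight. So the probability that some $v\in\mathcal C\setminus\{Y^{2k}\}$ has the received syndrome is at most
$$e^{d\lambda+tN}\cdot2k\,2^{-r}\le e^{2d\lambda-tN}\le e^{-2\lambda}.$$
Outside this event, the learner accepts exactly when $Y^{2k}\in\mathcal C$, and then it decodes correctly.

If $L^*\le t$, fix $f\in\mathcal F$ with $L(f)\le3t/2$. By Chernoff's bound, it makes at most $4tk$ mistakes on the prefix, except with probability $e^{-tk/9}\le e^{-2\lambda}$. This gives (i). From now on, suppose that the learner accepts.

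*Step 2: isolating a small region.* Let $\hat P$ and $\hat P'$ be the empirical measures of the first $k$ and the next $k$ examples. Let $g$ be the ERM for $\hat P$, and put
$$M=\{(x,y):g(x)\ne y\},\qquad A_f=\{x:f(x)\ne g(x)\}.$$
We identify $A\subset\mathcal X$ with $A\times\{0,1\}$. Acceptance implies $\hat P(M)\le4t$.

Start with $W=\emptyset$. As long as some $f\in\mathcal F$ satisfies
$$\hat P(M\cap A_f\setminus W)>\tfrac1{16}\hat P(A_f\setminus W)+\rho,\tag{4}$$
replace $W$ by $W\cup A_f$. The left sides of (4), summed over the steps, total at most $4t$. So there are at most $4\lambda^2$ steps, and at the end $\hat P(W)\le64t$.

Apply (F2) to all sets of the forms $M$, $W$, $A_f\setminus W$ and $M\cap A_f\setminus W$, as $g$, $f$ and the $\lfloor4\lambda^2\rfloor$ hypotheses defining $W$ range over $\mathcal F$. By (F1) we may take $D=9d\lambda^3$, and then $3\alpha\le5184\,d\lambda^4/N\le\rho$. Except with probability $e^{-2\lambda}$, all these sets therefore satisfy
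$$P(G)\le2\hat P(G)+\rho,\qquad\hat P(G)\le2P(G)+\rho.\tag{5}$$
Write $p_f=P(A_f\setminus W)$ for the final $W$. Since (4) now fails for every $f$, (5) yields
$$L(g)\le9t,\qquad P(W)\le129t,\qquad P(M\cap A_f\setminus W)\le p_f/4+4\rho.\tag{6}$$

*Step 3: learning outside $W$.* Write $L_A(f)=P(f(X)\ne Y,\,X\in A)$. By (6),
$$\Phi(f):=L_{W^c}(f)-L_{W^c}(g)=p_f-2P(M\cap A_f\setminus W)\ge p_f/2-8\rho .$$
Define $\Phi'$ in the same way with $\hat P'$ in place of $P$, and let $f_1\in\mathcal F$ minimize it.

Conditionally on the first $k$ examples, $g$ and $W$ are fixed. Apply (F2) to $\hat P'$ and the sets $A_f\setminus W$ and $M\cap A_f\setminus W$, with $D=4d\lambda$ and $\alpha'=96d\lambda/k\le\rho$. Except with probability $e^{-2\lambda}$,
$$|\Phi'(f)-\Phi(f)|\le3\sqrt{\alpha'p_f}+3\alpha'\qquad\text{for all }f\in\mathcal F.$$
If $\Phi(f)\le0$ or $\Phi'(f)\le0$, it follows that $p_f/2\le11\rho+3\sqrt{\rho p_f}$. Hence $p_f\le C\rho$ and $|\Phi'(f)-\Phi(f)|\le C\sqrt{\alpha'\rho}$. As $\Phi(g)=\Phi'(g)=0$, only such $f$ matter in minimizing either function. Therefore
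$$L_{W^c}(f_1)-\inf_{f\in\mathcal F}L_{W^c}(f)\le C\sqrt{\alpha'\rho}\le C\sqrt{dt/N}.\tag{7}$$

*Step 4: learning inside $W$.* Condition on $\mathcal S$ and put $w=P(W)$. We may assume $w>0$. Call a block *useful* if exactly one of its inputs lies in $W$. Since $\ell w\le1/2$, this has probability $p=\ell w(1-w)^{\ell-1}\ge\ell w/2$.

In a useful block, let $(X,Y)$ be the example in $W$. The learner adds to the received parity the values of $g$ at the other $\ell-1$ inputs. The result is $Y\oplus Z$, where $Z$ is the parity of the mistakes of $g$ at those inputs. Given that the block is useful, $(X,Y)$ has law $P(\cdot\mid W)$ and is independent of $Z$. Moreover, by (6),
$$\kappa:=\mathbb E(-1)^Z=\big(1-2P(M\mid W^c)\big)^{\ell-1}\ge1-36t\ell\ge1/2 .$$
The risk of $f$ on $(X,Y\oplus Z)$ equals $\kappa L_W(f)/w+(1-\kappa)/2$.

Let $f_2$ be the ERM on these noisy examples. Their number $Q$ is binomial with parameters $b$ and $p$, so $\mathbb E[1/(Q+1)]\le1/(bp)\le8/(Nw)$. By (F3) and Jensen's inequality,
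$$\mathbb E[L_W(f_2)\mid\mathcal S]-\inf_{f\in\mathcal F}L_W(f)\le\frac{Cw}{\kappa}\sqrt{\frac d{Nw}}\le C\sqrt{dt/N}.\tag{8}$$

The learner outputs $f_2$ on $W$ and $f_1$ elsewhere. The two infima in (7) and (8) sum to at most $L^*$, which proves (ii). ∎

We can now match Theorem 1.

**Theorem 2.** *For every target with $\sup_\nu m_\Delta(\nu)\le n$ there is a blind scheme with*
$$B\le\int_0^1m_\Delta(\nu)\,d\nu+Cd\lambda^7\qquad\text{and}\qquad\delta(\nu)\le C\Big(\Delta(\nu)+\frac{d\lambda^3}{n}\Big)\quad\text{for all }\nu .$$
*The encoder is deterministic and linear, and depends on $\mathcal F$ only through $d$.*

*Proof.* Let $\mathcal T$ be the set of powers of two in $[Kd\lambda^6/n,\,2^{-9}]$, so that $|\mathcal T|\le2\lambda$. If $\mathcal T$ is empty, then $n/d\le C$ and there is nothing to prove. Otherwise its least element satisfies $t_*<2Kd\lambda^6/n$. For each $t\in\mathcal T$, send the layer of Lemma 3 with
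$$N=N_t=\max\{m_\Delta(t/2),\,Kd\lambda^6/t\}\le n.$$
Also send $N_0=\lfloor m_\Delta(2^{-9})\rfloor$ labels uncoded. The learner uses the smallest $T\in\mathcal T$ whose layer accepts. If none accepts, it runs ERM on the uncoded labels.

Fix $P$ with $L^*\le\nu$. The events $\Omega$ of all the layers hold, except with probability $8\lambda e^{-2\lambda}\le8d/n$. When they hold, there are three cases, and which of them occurs is determined by $\mathcal S$.

- If $T=t_*$, then $\sqrt{dT/N_T}\le Cd\lambda^3/n$.
- If $T>t_*$, then layer $T/2$ rejected, so $\nu>T/2$. Hence $\sqrt{dT/N_T}\le\sqrt2\,\Delta(T/2)\le\sqrt2\,\Delta(\nu)$.
- If no layer accepts, then $\nu>2^{-9}$. The excess risk of ERM is nonnegative, so by (F3) this case contributes at most $C\sqrt{d/(N_0+1)}\le C\Delta(\nu)$ to the expectation.

Together with Lemma 3(ii), this proves the bound on $\delta$.

Since $\Delta$ is nondecreasing, $m_\Delta(\nu)\ge m_\Delta(t/2)/2$ for $\nu\in[t/4,t/2]$. Thus
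$$t\,m_\Delta(t/2)\le8\int_{t/4}^{t/2}m_\Delta(\nu)\,d\nu .$$
Summing over $t\in\mathcal T\cup\{2^{-8}\}$ shows that the message has at most $C_0\int_0^1m_\Delta+Cd\lambda^7$ bits, for an absolute constant $C_0\ge1$. To remove $C_0$, apply the construction to the target $C_0\Delta$, which satisfies $m_{C_0\Delta}\le m_\Delta/C_0$. ∎

At a fixed rate, as in [1], the lower-order terms disappear. For a sequence of schemes with profiles $\delta_n$, define the *efficiency*
$$\operatorname{eff}(\nu)=\liminf_{n\to\infty}\frac{d\nu}{n\,\delta_n(\nu)^2},\qquad0<\nu\le1 .$$
Up to constants, it is the fraction of the sample with which an uncompressed learner would do equally well. Note that $\operatorname{eff}(\nu)/\nu$ is always nonincreasing.

**Corollary 1.** *Every sequence of blind schemes at rate $R>0$ has $\operatorname{eff}\le C$ and $\int_0^1\operatorname{eff}(\nu)\,d\nu\le CR$. Conversely, let $a:(0,1]\to[0,1]$ be such that $a(\nu)/\nu$ is nonincreasing and $\int_0^1a(\nu)\,d\nu\le R$. Then some sequence of blind schemes at rate $R$ has $\operatorname{eff}\ge c\,a$.*

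*Proof.* The first part follows from Theorem 1 with $\Delta=\delta_n$ and Fatou's lemma. For the second, take
$$\Delta_n(\nu)=\sqrt{\frac{2d\nu}{n\,a(\nu)}}+(d/n)^{2/3},\qquad\Delta_n(0)=(d/n)^{2/3}.$$
Then $m_{\Delta_n}\le na/2+d^{1/3}n^{2/3}$. For large $n$, Theorem 2 applies and uses at most $nR$ bits. ∎

**Remark 2.** An encoder that sees $X^n$ can simulate the scheme of Theorem 2 for the target $2\sqrt{d\nu/n}+2d/n$. The output is determined by the patterns on $X^n$ of at most $4\lambda^2+3$ hypotheses, so it can be sent in $Cd\lambda^3$ bits. Thus $\operatorname{eff}\ge c$ at every positive rate. The area constraint is entirely due to the blindness of the encoder.

Proper learners need no additional rate.

**Theorem 3.** *In Theorem 2 the scheme can be taken to be proper, with the same bound on $B$ and with*
$$\delta(\nu)\le C\Big(\Delta(\nu)+\sqrt{\frac{d\nu\ln(e/\nu)}{n}}+\frac{d\lambda^4}{n}\Big).$$

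The proof is in the Appendix. For some classes, proper learners cannot avoid the middle term even without compression [17, Thm. 2].

## IV. Example: known and unknown noise level

Let $\delta^*(R,\nu)$ be the infimum of $\delta(\nu)$ over blind schemes with $n$ samples at rate $R$. This is the blind counterpart of the minimax excess risk proposed for study in [1], for the family of all $P$ with $L^*\le\nu$. Put
$$\Gamma(\nu)=\max\Big\{\sqrt{\frac{d\nu}{n}},\ \nu\sqrt{\frac{d}{nR}}\Big\},\qquad\nu_0=\frac{C_1d\lambda^7}{n},$$
where $C_1$ is a sufficiently large absolute constant.

**Theorem 4.** *Let $\nu_0\le R\le1$.*

*(a) For every $\nu\in[\nu_0,1]$, we have $c\,\Gamma(\nu)\le\delta^*(R,\nu)\le C\,\Gamma(\nu)$.*

*(b) With the infimum taken over blind schemes at rate $R$,*
$$c\sqrt{\ln(e/R)}\le\inf\ \sup_{\nu_0\le\nu\le1}\frac{\delta(\nu)}{\delta^*(R,\nu)}\le C\sqrt{\ln(e/R)} .$$

*Proof.* Put $\Lambda=\ln(e/R)\le\lambda$. We have
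$$\frac{d\nu}{\Gamma(\nu)^2}=n\min\{1,R/\nu\},\qquad\int_0^1\min\{1,R/\nu\}\,d\nu=R\Lambda .$$
By the choice of $C_1$, the overhead $Cd\lambda^7$ in Theorem 2 is at most $nR/2$. Also, $d\lambda^3/n\le\Gamma(\nu)$ and $2\sqrt\Lambda\,\Gamma(\nu)\le\nu$ for $\nu\ge\nu_0$.

(a) Consider targets equal to a constant $\epsilon$ on $[0,\nu]$ and to $\infty$ elsewhere. With $\epsilon=\delta(\nu)$, Theorem 1 gives $d\nu/\epsilon^2\le Cn$ and $d\nu^2/\epsilon^2\le CnR$. This is the lower bound. With $\epsilon=2\Gamma(\nu)$, we have $m_\Delta\le\frac n2\min\{1,R/\nu\}$ on $[0,\nu]$. The area is at most $nR/2$, and Theorem 2 gives the upper bound.

(b) By (a) we may replace $\delta^*$ by $\Gamma$. The target $\Delta(\nu)=2\sqrt\Lambda\,\Gamma(\max\{\nu,\nu_0\})$ has $m_\Delta(\nu)\le\frac n{2\Lambda}\min\{1,R/\nu\}$. Its area is at most $nR/2$, and Theorem 2 gives the upper bound.

Conversely, suppose that $\delta\le\kappa\Gamma$ on $[\nu_0,1]$. By monotonicity, $\delta(\nu)\le\kappa\Gamma(\max\{\nu,R\})$ for all $\nu$. Theorem 1 gives
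$$\kappa^{-2}nR\big(\tfrac12+\ln(1/R)\big)\le CnR,$$
so $\kappa\ge c\sqrt\Lambda$. ∎

Two simple schemes serve for comparison when $R\le\nu\le1/2$. Sending $nR$ labels uncoded gives excess risk of order $\sqrt{d\nu/(nR)}$. Slepian–Wolf coding of $nR/h(\nu)$ labels gives order $\nu\sqrt{d\ln(e/\nu)/(nR)}$. By part (a), both lose an unbounded factor as $\nu\to0$.

In particular, the uncompressed order $\sqrt{d\nu/n}$ is reached already at $R=\nu$. Suppose the labels are those of a hypothesis in $\mathcal F$, flipped independently with probability $\nu$. The conditional distortion-rate function at this rate is $h^{-1}(h(\nu)-\nu)=(1-o(1))\nu$ as $\nu\to0$. The labels therefore cannot be reconstructed appreciably better than by the best hypothesis alone, and the bound of [1] on the limiting excess risk is about $2\nu$. Nevertheless, learning proceeds at the optimal speed.

## V. Discussion and future work

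When the encoder cannot see the inputs, its rate is shared among the possible noise levels. The share given to level $\nu$ is measured by the slope $\psi'(\nu/2)$, and these slopes integrate to at most twice the length of the message. A layered linear code realizes every admissible allocation up to constants. The code reconstructs only a short prefix of the labels at each small noise level, and the learner uses the remaining parities as noisy examples.

We have not determined sharp constants, and the exponents of $\lambda$ are surely not optimal. Some overhead in Theorem 2 is needed. A target that is finite only at $\nu=0$ has zero area. Yet a class containing the thresholds on $[0,1]$ has $\delta(0)\ge c\,2^{-B}$, since the learner has at most $2^B$ possible outputs given $X^n$. The exact overhead presumably depends on more than the VC dimension.

Our learners use exhaustive search, and it would be useful to know whether an ERM oracle suffices. It would also be of interest to find the analogue of (1) for regression with an unknown noise variance.

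## Appendix: proof of Theorem 3

We show that the learner in Lemma 3 can be made proper, still with $CtN$ bits, if $C\sqrt{dt\ln(e/t)/n}$ is added to the bound in (ii). In the proof of Theorem 2, either $T<2\nu$ or $T=t_*$. The added term is then at most $C\sqrt{d\nu\ln(e/\nu)/n}+Cd\lambda^4/n$, as required.

Keep Steps 1 and 2. Add the sets $A_f$ and $M\cap\{f\ne f'\}$ to the family in Step 2, and the sets $M\cap A_f\setminus A_{f'}$ to the family in Step 3. The stated values of $D$ remain valid. Condition on $\mathcal S$, and suppose that $\Omega$ holds and the learner accepts.

*Reduction to uniform estimation.* Let $\mathcal F'=\{f\in\mathcal F:\hat P(A_f)\le37t\}$. By (5) and (6), it contains every $f\in\mathcal F$ with $L(f)\le L(g)$, and its members satisfy $P(A_f)\le75t$. We have
$$L(f)=L(g)+P(A_f)-2G(f),\qquad\text{where }G(f)=P(M\cap A_f).$$

Let $\tilde P$ be the empirical measure of the inputs in the second half, and put $\eta=\sup_{f\in\mathcal F'}|\tilde P(A_f)-P(A_f)|$. The sets $A_f$ form a class of VC dimension at most $d$ and have probability at most $75t$. The bound of Li, Long and Srinivasan [19], in the form of [17, Thm. 1], gives
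$$\mathbb E\eta\le C\sqrt{dt\ln(e/t)/n}+Cd\lambda/n .$$
Here $d\lambda/n\le\sqrt{dt/N}$. It thus suffices to construct an estimate $\tilde G$ with
$$\mathbb E\sup_{f\in\mathcal F'}|\tilde G(f)-G(f)|\le C\sqrt{dt/N}+C\,\mathbb E\eta,\tag{A.1}$$
and to minimize $\tilde P(A_f)-2\tilde G(f)$ over $\mathcal F'$. We do this by chaining, with a separate code for each level of the chain.

*The chain.* Let $q=\lceil\log_2\lambda\rceil$. Under any probability measure, a class of VC dimension at most $d$ has an $\epsilon$-net in $L_1$ of size at most $(C/\epsilon)^{d}$ [20]. Apply this to $\hat P(\cdot\mid M)$ (if $\hat P(M)=0$, the net $\{g\}$ suffices). For $1\le j\le q$ we obtain maps $\pi_j:\mathcal F'\to\mathcal F'$, determined by patterns on the first $k$ inputs and taking at most $e^{Cdj}$ values, such that $\hat P(M\cap\{f\ne\pi_jf\})\le4^{1-j}t$. Put $\pi_0f=g$. By (5),
$$P(M\cap\{f\ne\pi_jf\})\le12\cdot4^{-j}t,\qquad0\le j\le q .$$
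Since $G(g)=0$,
$$G(f)=\big[G(f)-G(\pi_qf)\big]+\sum_{j=1}^q\big[G(\pi_jf)-G(\pi_{j-1}f)\big].$$

The first bracket is the difference of the probabilities of two sets from the family in Step 3, each of probability at most $12\rho$. So $\hat P'$ estimates it uniformly to within $C\sqrt{\alpha'\rho}\le C\sqrt{dt/N}$.

Let $\zeta$ be the indicator of $M$. The $j$th summand is $\mathbb E[\phi\zeta]$, where $\phi=\mathbf 1_{A_{\pi_jf}}-\mathbf 1_{A_{\pi_{j-1}f}}$. There are at most $e^{Cdj}$ such functions $\phi$, and each satisfies
$$\mathbb E|\phi|\le150t,\qquad\mathbb E[|\phi|\zeta]\le60\cdot4^{-j}t.\tag{A.2}$$

*The code for level $j$.* Put $n_j=2^{-j}N$ and $\ell_j=\max\{1,4^{-j}\ell\}$. Form $b_j=\lfloor n_j/\ell_j\rfloor$ disjoint blocks of length $\ell_j$ in the second half. Note that $2^8tn_j\le b_j\le2^94^jtn_j$ and $b_j\ell_j\ge n_j/2$.

The encoder sends the syndrome of the vector of block parities, for a linear code that corrects $18tn_j$ errors. By the Gilbert–Varshamov bound, this takes at most
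$$1+\log_2\sum_{i\le36tn_j}\binom{b_j}{i}\le Cj\,tn_j$$
bits. The total over $j$ is at most $CtN$.

Except with probability $e^{-3tn_j}\le e^{-2\lambda}$, $g$ makes at most $18tn_j$ mistakes in these blocks. The learner knows the block parities of $g$, so it then recovers $Z=\bigoplus_i\zeta_i$ for every block. Failures contribute at most $qe^{-2\lambda}\le C\sqrt{dt/N}$ to the expected risk. We may therefore analyze the estimates computed from the true values of $Z$.

*The estimate for level $j$.* In one block, put $S=\sum_i\phi(X_i)$. By independence,
$$a_\phi:=\frac{\mathbb E[ZS]}{\ell_j}=(1-2z_j)\,\mathbb E[\phi\zeta]+z_j\,\mathbb E\phi,\qquad z_j=\frac{1-(1-2L(g))^{\ell_j-1}}{2}\le4^{-j-1}.\tag{A.3}$$

Let $U=\sum_i|\phi(X_i)|$ and $U'=U-|\phi(X_1)|$. By (A.2), $\mathbb Ee^{U'}\le(1+300t)^{\ell_j-1}\le1+2\cdot4^{-j}$. Using $Z\le\sum_i\zeta_i$, we get for every integer $p\ge2$
$$\frac{\mathbb E|ZS|^p}{p!}\le\ell_j\,\mathbb E\big[\zeta_1(e^U-1)\big]=\ell_j\Big(\mathbb E\big[\zeta(e^{|\phi|}-1)\big]\,\mathbb Ee^{U'}+L(g)\,\mathbb E[e^{U'}-1]\Big)\le C\ell_j4^{-j}t .$$

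We now use Bernstein's maximal inequality [21, Thm. 2.10 and Cor. 2.6]. Suppose each of at most $e^D$ random variables, $D\ge1$, has $p$th absolute moment at most $p!\,v$ for all $p\ge2$. Then the largest deviation of their empirical means over $b'$ independent copies has expectation at most $C(\sqrt{vD/b'}+D/b')$. Hence the average $\tilde a_\phi$ of $ZS/\ell_j$ over the blocks satisfies
$$\mathbb E\max_\phi|\tilde a_\phi-a_\phi|\le C\sqrt{j2^{-j}}\sqrt{dt/N}+Cj2^jd/N.\tag{A.4}$$

To invert (A.3) we need an estimate of $L(g)$. Among the $b$ blocks of Step 4, the fraction containing an odd number of mistakes has mean $\frac12[1-(1-2L(g))^\ell]$. As a function of $L(g)\in[0,9t]$, this has slope at least $\ell/2$. The value $\tilde L\in[0,9t]$ that best matches the observed fraction therefore satisfies
$$\mathbb E|\tilde L-L(g)|\le1/(\ell\sqrt b)\le C\sqrt{t/N}.$$
Substituting $\tilde L$ into the formula for $z_j$ gives $\tilde z_j\le4^{-j-1}$, with $|\tilde z_j-z_j|\le4^{-j}\ell\,|\tilde L-L(g)|$.

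Estimate $\mathbb E[\phi\zeta]$ by $(\tilde a_\phi-\tilde z_j\tilde P\phi)/(1-2\tilde z_j)$. By (A.3), the error multiplied by $1-2\tilde z_j$ equals
$$(\tilde a_\phi-a_\phi)+(\tilde z_j-z_j)\,\mathbb E[\phi(2\zeta-1)]-\tilde z_j(\tilde P\phi-\mathbb E\phi).$$
So the error is at most $2|\tilde a_\phi-a_\phi|+C4^{-j}\big(|\tilde L-L(g)|+\eta\big)$ in absolute value.

Let $\tilde G(f)$ be the sum of the estimates along the chain. Summing (A.4) over $j\le q$ gives at most $C\sqrt{dt/N}+Cd\lambda^2/N$. The second term is absorbed by the first because $tN\ge d\lambda^6$. This proves (A.1) and the theorem. ∎
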